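# Uniform Stability of Interquantile Shrinkage in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interquantile shrinkage gives each predictor its own blocks of fused slopes. When the predictors are correlated and their blocks overlap, a fitted slope is a signed combination of many slopes, and an error can pass from block to block. It is shown that the total absolute weight in this combination is bounded, whatever the blocks and the number of equally spaced levels. The number of predictors is fixed, and the Hessian is positive definite and continuous in the level. The bound holds for differences of any fixed order. It extends Shadrin's theorem on spline projections to vector-valued splines whose components have unrelated knots. For bounded predictors and regular conditional densities, it determines the largest error of a fused estimator. Up to constant factors and a root-n term, this error is the bias from smoothing each true slope curve separately, provided that this bias is small.

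*Keywords:* Fused adaptive lasso; Maximum norm; Oracle inequality; Quantile regression; Spline projection

## 1. Introduction

Quantile regression at several levels can be improved by pooling slopes that agree. Zou and Yuan (2008) pooled every slope over all levels. Jiang, Wang and Bondell (2013) let the data decide where to pool, and Jiang, Bondell and Wang (2014) combined this with variable selection. In their fused adaptive lasso (FAL), one predictor may be fused over the lower quantiles, another over the middle ones, and so on.

This freedom raises a question: can fusion magnify a small error into a large one at some level? With one predictor, a fused slope is to first order an average of the slopes it replaces. With correlated predictors, the error in one block is partly absorbed by the blocks that overlap it, and then by the blocks that overlap those. Negative weights appear, as in the contamination bias of Goldsmith-Pinkham, Hull and Kolesár (2024). The usual quadratic argument bounds the magnification over $K$ levels only by a multiple of $K^{1/2}$. Oracle properties for fixed $K$ do not address it.

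Related bounds exist in other settings. Park, He and Zhou (2017) studied selection and stability for multiple quantiles in high dimensions. Zhang and Chatterjee (2022) and Ghoshal and Chatterjee (2026) gave pointwise results for the fused lasso applied to a single sequence. The closest result is due to Shadrin (2001), who proved de Boor's conjecture that the $L_2$ projection onto scalar splines is bounded in maximum norm independently of the knots. A shorter proof was given by von Golitschek (2014), and Keryan and Passenbrunner (2020) treated perturbed scalar spaces. For several coupled coefficient functions, the bounds of Huang, Wu and Zhou (2004) use regularly spaced knots of comparable number. Knots selected by a fusion penalty have neither property.

We show that the magnification is bounded for arbitrary, unrelated knots. We assume a fixed number of predictors, a common order of differences, equally spaced levels, and a continuous positive definite Hessian. To our knowledge, this extension of Shadrin's theorem is new. Under standard conditions on the design and the density, it yields finite-sample bounds for all convex, coordinatewise penalties on the differences whose bias is small. These bounds hold simultaneously for all $K$, and the penalty may depend on the data.

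Section 2 states the results and Section 3 discusses their scope. The proofs are in the Appendix.

## 2. Main Results

### 2.1. Model Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and put $Z=(1,X^T)^T$. For $\tau\in\mathcal I=[\tau_L,\tau_U]\subset(0,1)$, suppose that the conditional quantile is
$$Q_\tau(X)=Z^T\theta(\tau)=\alpha(\tau)+X^T\beta(\tau).$$
Write $|\cdot|$ for the Euclidean norm. The statistical results use the following conditions, for some constant $L$.

(A1) The conditional density $f(y\mid x)$ is bounded by $L$ and $L$-Lipschitz in $y$, and $f\{Q_\tau(x)\mid x\}\ge 1/L$ for $\tau\in\mathcal I$.

(A2) $|X|\le L$.

(A3) The smallest eigenvalue of $E(ZZ^T)$ is at least $1/L$.

Let $\Omega(\tau)=E[f\{Q_\tau(X)\mid X\}ZZ^T]$. Let $A(\tau)$ be the $p\times p$ Schur complement obtained by eliminating the intercept. Since $\partial Q_\tau/\partial\tau\le L$, both matrices are Lipschitz in $\tau$. Their eigenvalues are bounded away from zero and infinity.

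Take equally spaced levels $\tau_L=\tau_1<\dots<\tau_K=\tau_U$, and write $\theta_k,\beta_k,\Omega_k,A_k$ for the values at $\tau_k$. For an array $b=(b_1,\dots,b_K)$ of vectors, let $\|b\|_\infty=\max_k|b_k|$ and $\Delta b_k=b_{k+1}-b_k$.

Fix an order $m\ge1$ and let $K>m$. A *pattern* $T$ assigns to each predictor a set of knots $T_l\subset\{1,\dots,K-m\}$. It defines the space
$$V_T=\{b:\ \Delta^m b_{kl}=0\text{ for }1\le k\le K-m,\ k\notin T_l,\ 1\le l\le p\}.$$
The case $m=1$ is interquantile fusion. Larger $m$ gives piecewise polynomial slopes, as in trend filtering (Tibshirani, 2014). Define
$$P_Tg=\arg\min_{u\in V_T}\sum_{k=1}^K(u_k-g_k)^TA_k(u_k-g_k).$$
Corollary 2 below shows that, to first order, quantile regression restricted to $V_T$ estimates $P_T\beta$.

### 2.2. Stability of the Fused Fit

Two examples show the difficulty. In both, $p=2$, $m=1$, $u=P_Tg$, and $A_k$ has unit diagonal and off-diagonal entry $r$.

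**Example 1.** Let $K=3$. Fuse the first predictor at levels 1 and 2, and the second at levels 2 and 3. With $d_1=g_{21}-g_{11}$ and $d_2=g_{32}-g_{22}$,
$$u_{11}=u_{21}=g_{11}+\frac{2d_1-rd_2}{4-r^2},\qquad u_{31}=g_{31}+\frac{2rd_2-r^2d_1}{4-r^2}.$$
A slope that is positive and constant can therefore have a negative fused value. The unfused slope $u_{31}$ is also affected.

**Example 2.** Let $T_1$ consist of the odd indices and $T_2$ of the even ones, and let $g_k=((-1)^k,0)^T$. Some element of $V_T$ has coordinate sums $(-1)^k$, so $u_{k1}+u_{k2}\to(-1)^k$ as $r\uparrow1$. In the limit, $u_{k1}$ rises by 2 at every odd index. Thus $\|g\|_\infty=1$, while $\liminf_{r\uparrow1}\|u\|_\infty\ge\lfloor K/2\rfloor$. Errors accumulate along the whole chain of blocks.

For a fixed nonsingular design, such accumulation is always bounded.

**Theorem 1.** *Let $A(\cdot)$ be any continuous function from $\mathcal I$ to the symmetric positive definite $p\times p$ matrices. Then*
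$$\|P_Tg\|_\infty\le C\|g\|_\infty$$
*for all $K$, $T$ and $g$. The constant depends only on $p$, $m$, bounds on the eigenvalues of $A$, and its modulus of continuity.*

Refining the grid gives the corresponding statement for splines.

**Corollary 1.** *Let $A$ be as in Theorem 1. For each $l$, let $\mathcal V_l$ be the space of splines of degree $m-1$ on $\mathcal I$ with an arbitrary finite set of simple knots. The orthogonal projection onto $\mathcal V_1\times\dots\times\mathcal V_p$ for the inner product $\int u^TAv\,d\tau$ has $L_\infty$ norm at most $C$.*

For $p=1$ and constant $A$, this is Shadrin's theorem, which our proof does not use. The proof rests on a weighted energy identity, a one-dimensional relative of the identities of Mayboroda and Maz'ya (2014) for polyharmonic equations. We apply it over successive ranges of scales in which every coordinate meets a knot. That grouping is borrowed from work on products of projections, such as Meshulam (1996).

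### 2.3. Penalized Estimators

Let $\rho_\tau(y)=y\{\tau-I(y<0)\}$ and $L_k(\vartheta)=n^{-1}\sum_i\rho_{\tau_k}(Y_i-Z_i^T\vartheta)$. Writing $b_k$ for the slope part of $\vartheta_k$, we consider minimizers $\hat\theta$ of
$$\sum_{k=1}^KL_k(\vartheta_k)+\sum_{l=1}^p\sum_{k=1}^{K-m}\psi_{kl}(\Delta^mb_{kl})+R(b).\tag{1}$$
Each $\psi_{kl}:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $\psi_{kl}(0)=0$. The optional selection penalty $R\ge0$ is finite and convex, and its subgradients have $\|\cdot\|_\infty$ norm at most $\omega$. For fusion alone, $\omega=0$.

Our benchmark involves no sampling noise, design or density. Define
$$\mathcal Sg=\arg\min_b\sum_{l=1}^p\Big\{\frac12\sum_k(b_{kl}-g_{kl})^2+\sum_k\psi_{kl}(\Delta^mb_{kl})\Big\},\qquad B=\|\mathcal S\beta-\beta\|_\infty .$$
Thus $B$ is the bias from smoothing the $p$ true slope curves one at a time.

**Theorem 2.** *Suppose that (A1)–(A3) hold. There are constants $c,C>0$, depending only on $p,m,L$, with the following property. Let $\eta>0$ and $\varepsilon=\{(1+\eta)/n\}^{1/2}$. With probability at least $1-e^{-\eta}$, simultaneously for all $K$, all penalties as above and all minimizers of (1), we have*

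*(i) upper bound: if $B+\omega+\varepsilon\le c$, then $\|\hat\theta-\theta\|_\infty\le C(B+\omega+\varepsilon)$;*

*(ii) lower bound: $B\le C(\|\hat\theta-\theta\|_\infty+\omega+\varepsilon)$.*

We give two applications. Let $\hat\theta_T$ minimize $\sum_kL_k$ subject to $b\in V_T$, and put $\delta_T=\min_{v\in V_T}\|v-\beta\|_\infty$. The FAL estimator corresponds to
$$m=1,\qquad \psi_{kl}(x)=\lambda|x|/|\Delta\tilde\beta_{kl}|,\qquad R(b)=\lambda\sum_{k,l}\tilde w_{kl}|b_{kl}|.$$
Here $\tilde\beta$ is the unpenalized estimator, and a zero denominator imposes the constraint $x=0$.

**Corollary 2.** *On the event of Theorem 2, after adjusting $c$ and $C$, the following hold for all $K$.*

*(i) For every pattern with $\delta_T+\varepsilon\le c$,*
$$\|\hat\theta_T-\theta\|_\infty\le C(\delta_T+\varepsilon),\qquad \|\hat\beta_T-P_T\beta\|_\infty\le C(\delta_T^2+\varepsilon).$$

*(ii) For all $\lambda>0$ and $\tilde w_{kl}\ge0$ such that the quantity in braces is at most $c$,*
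$$\|\hat\theta_{FAL}-\theta\|_\infty\le C\Big\{\varepsilon+(\lambda\log K)^{1/2}+\lambda\max_{k,l}\tilde w_{kl}\Big\}.$$

Part (i) covers patterns chosen from the data, with no cost for searching over the $2^{p(K-m)}$ candidates. Part (ii) needs neither equal slopes nor a minimal size for the nonzero differences.

**Remark 1.** The original weights $\tilde w_{kl}=1/|\tilde\beta_{kl}|$ can make the last term in (ii) large. If they are capped at $n^{1/2}$ and $\lambda=n^{-1}\log n$, the largest error is $O_p(n^{-1/2}\log n)$ for all $K\le n$.

## 3. Conclusion and Discussion

A fused slope need not be an average of the slopes that it replaces. Under our conditions, however, fusion magnifies errors by at most a constant factor. The uniform accuracy of a joint fit can then be read from $p$ univariate smoothing problems.

We have not optimized the constant. Example 2 shows that it must depend on the conditioning of the design, and its best dependence on $p$ is left open. Theorem 1 concerns constraints on differences of one common order. It does not cover a slope constrained to zero on part of the range, which is why selection enters Theorem 2 through $\omega$.

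## References

Ben-Tal, A. and Teboulle, M. (1990), A Geometric Property of the Least Squares Solution of Linear Equations. *Linear Algebra and Its Applications* **139**, 165-170.

de Boor, C. (2005), Divided Differences. *Surveys in Approximation Theory* **1**, 46-69.

Ghoshal, D. and Chatterjee, S. (2026), An Exact Pointwise Characterization for Total Variation Denoising in Quantile Regression. arXiv:2605.01237.

Goldsmith-Pinkham, P., Hull, P. and Kolesár, M. (2024), Contamination Bias in Linear Regressions. *American Economic Review* **114**, 4015-4051.

Huang, J. Z., Wu, C. O. and Zhou, L. (2004), Polynomial Spline Estimation and Inference for Varying Coefficient Models with Longitudinal Data. *Statistica Sinica* **14**, 763-788.

Jiang, L., Bondell, H. and Wang, H. (2014), Interquantile Shrinkage and Variable Selection in Quantile Regression. *Computational Statistics and Data Analysis* **69**, 208-219.

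Jiang, L., Wang, H. and Bondell, H. (2013), Interquantile Shrinkage in Regression Models. *Journal of Computational and Graphical Statistics* **22**, 970-986.

Keryan, K. and Passenbrunner, M. (2020), Orthoprojectors on Perturbations of Splines Spaces. arXiv:2004.14365.

Mayboroda, S. and Maz'ya, V. (2014), Regularity of Solutions to the Polyharmonic Equation in General Domains. *Inventiones Mathematicae* **196**, 1-68.

Meshulam, R. (1996), On Products of Contractions. *Discrete Mathematics* **154**, 307-310.

Park, S., He, X. and Zhou, S. (2017), Dantzig-type Penalization for Multiple Quantile Regression with High Dimensional Covariates. *Statistica Sinica* **27**, 1619-1638.

Shadrin, A. (2001), The $L_\infty$-norm of the $L_2$-spline Projector Is Bounded Independently of the Knot Sequence: A Proof of de Boor's Conjecture. *Acta Mathematica* **187**, 59-137.

Tibshirani, R. J. (2014), Adaptive Piecewise Polynomial Estimation via Trend Filtering. *The Annals of Statistics* **42**, 285-323.

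van der Vaart, A. and Wellner, J. (1996), *Weak Convergence and Empirical Processes*. Springer.

von Golitschek, M. (2014), On the $L_\infty$-norm of the Orthogonal Projector onto Splines. A Short Proof of A. Shadrin's Theorem. *Journal of Approximation Theory* **181**, 30-42.

Zhang, T. and Chatterjee, S. (2022), Element-wise Estimation Error of Generalized Fused Lasso. arXiv:2203.04369.

Zou, H. and Yuan, M. (2008), Composite Quantile Regression and the Oracle Model Selection Theory. *The Annals of Statistics* **36**, 1108-1126.

## Appendix

In Lemmas 1–3, $A$ is a constant positive definite matrix. Constants depend only on $p$, $m$ and bounds on its eigenvalues. Sequences are indexed by $\mathbb Z$, and we write $\|u\|_1=\sum_t|u(t)|$ and $\nabla w(t)=w(t)-w(t-1)$.

Let $T_1,\dots,T_p\subset\mathbb Z$ have finite complements. Let $V$ consist of the finitely supported $u$ with $\Delta^mu_l=0$ off $T_l$. Let $W$ consist of the $w$ with $w_l=0$ on $T_l$. For such sequences, summation by parts gives
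$$\sum_tu_l\nabla^mw_l=(-1)^m\sum_tw_l\Delta^mu_l=0.\tag{2}$$
Every finitely supported $g$ has a unique decomposition $g=Pg+A^{-1}\nabla^mw$ with $Pg\in V$ and $w\in W$. It is orthogonal for $\langle u,v\rangle=\sum_tu^TAv$. Since $P$ is self-adjoint, its $\ell_1$ and $\ell_\infty$ operator norms are comparable. We also use the Leibniz rule
$$\nabla^m(\phi w)(t)=\sum_{j=0}^m\binom mj\nabla^j\phi(t-m+j)\,\nabla^{m-j}w(t).\tag{3}$$

Fix a smooth function $\chi_0$ supported in $[-1/2,1/2]$ with $\chi_0(0)=1$. For an integer $h\ge4m$, put $\chi(t)=\chi_0(t/h)$ and $[u]_h=h^{-1}\sum_{|t|\le h}|u(t)|$.

**Lemma 1.** *Let $w$ be a scalar sequence.*

*(i) If $w$ has $m$ zeros in $[-h,h]$, then $|\nabla^jw(t)|\le Ch^{m-j}[\nabla^mw]_h$ for $|t|\le h$ and $0\le j<m$.*

*(ii) Let $T\subset\mathbb Z$. Suppose that $w$ vanishes on $T$, or that $T$ has fewer than $m$ points in $(-h,h)$. Then there is a finitely supported $w'$, vanishing on $T$, such that $\nabla^mw'-\chi\nabla^mw$ is supported in $[-h,h]$ and bounded by $C[\nabla^mw]_h$.*

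**Proof.** (i) A divided difference of order $j$ at integer nodes is a convex combination of those at consecutive integers in the same range (de Boor, 2005). Using $j+1$ of the zeros, we see that $\nabla^jw$ takes a nonnegative and a nonpositive value in $[-h,h]$. Hence $\max_{|t|\le h}|\nabla^jw|\le\sum_{|t|\le h}|\nabla^{j+1}w|$. Iterate this inequality.

(ii) If $T$ has at least $m$ points in $(-h,h)$, put $q=0$. Otherwise choose $m$ integers in $(-h,h)$ that include all points of $T$ there, and let $q$ be the polynomial of degree below $m$ interpolating $w$ at them. Set $w'(t)=\chi(t+m)(w-q)(t)$. The term $j=0$ in (3) is $\chi\nabla^mw$. The other terms are supported in $[-h,h]$, and are bounded by applying (i) to $w-q$. ∎

**Lemma 2 (Localization).** *Suppose that $P$ has $\ell_\infty$ norm at most $C_0$. For $u\in V$ and $z\in\nabla^mW$,*
$$|u(0)|\le C(1+C_0)\{\|\chi(Au+z)\|_\infty+[u]_h+[z]_h\}.$$

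**Proof.** Lemma 1(ii), applied to each coordinate, gives $z'\in\nabla^mW$ with $\|z'-\chi z\|_\infty\le C[z]_h$. Since $PA^{-1}z'=0$,
$$P(\chi u)=PA^{-1}\{\chi(Au+z)+z'-\chi z\},$$
which obeys the stated bound.

For a unit vector $e$, let $\bar g$ equal $A^{-1}e$ at 0 and vanish elsewhere. Then $\bar z=A(I-P)\bar g$ belongs to $\nabla^mW$, and $\|\bar z\|_1\le C(1+C_0)$. Take $\bar z'$ from Lemma 1(ii). Self-adjointness and (2) give
$$e^T\{(I-P)(\chi u)\}(0)=\sum_tu^T\chi\bar z=\sum_tu^T(\chi\bar z-\bar z')\le C(1+C_0)[u]_h .$$
Add the two bounds. ∎

**Lemma 3.** *Suppose that every $T_l$ has at least $m$ points in $[-h,h]$. If $g$ is supported in $[-h,h]$ and $\|g\|_\infty\le1/h$, then $\|Pg\|_1\le C$.*

**Proof.** Put $u=Pg$, $z=A(g-u)=\nabla^mw$ and $y=\nabla^{m-1}w$. Orthogonality gives $\sum_t|z|^2\le C/h$. Hence $\sum_{|t|\le h}|z|\le C$, and Lemma 1(i) gives
$$|\nabla^jw(h)|\le Ch^{m-1-j},\qquad 0\le j<m.\tag{4}$$
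It suffices to prove $\sum_{t>h}|z|\le C$. Indeed, reflection replaces $T_l$ by $-T_l-m$, so the left tail follows by using $2h$ and $g/2$.

*Step 1: dyadic scales.* Let $r_i=2^ih$, $I_i=(r_{i-1},r_i]$ and $y_i=y(r_i)$. Define
$$\zeta_0=1,\qquad \zeta_i=\Big(\sum_{t\in I_i}t|z(t)|^2\Big)^{1/2}\ (i\ge1),\qquad a_i=\sum_{j\ge0}2^{-|i-j|}\zeta_j .$$
Then $|y_i-y_{i-1}|\le\sum_{I_i}|z|\le\zeta_i\le a_i$. Since $\zeta_i\le C2^{i/2}$, we have $a_1\le C$ and $|y_1|\le C$. Since $z$ has finite support, $a_i\to0$.

For $1\le i_0\le i\le i_1$, the terms of $a_i$ with $j\le i_0$ sum to at most $2^{i_0-i}a_{i_0}$. Those with $j\ge i_1$ sum to at most $2^{i-i_1}a_{i_1}$. Young's convolution inequality therefore gives
$$\sum_{i=i_0}^{i_1}a_i^q\le C\Big(a_{i_0}^q+a_{i_1}^q+\sum_{i_0<i<i_1}\zeta_i^q\Big),\qquad q=1,2.\tag{5}$$

Let $\pi(t)=t^{m-1}/(m-1)!$ and $e_j=\nabla^jw-y\nabla^j\pi$. Then $e_{m-1}=0$ and
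$$\nabla e_j(t)=e_{j+1}(t)-z(t)\nabla^j\pi(t-1).$$
Also $h+\sum_{h<t\le r_i}t|z(t)|\le\sum_{j=0}^ir_j\zeta_j\le r_ia_i$. Using (4), downward induction on $j$ gives $|e_j|\le Ca_ir_i^{m-1-j}$ on $[h,r_i]$. Consequently,
$$|\nabla^jw(t)-y_i\nabla^j\pi(t)|\le Ca_ir_i^{m-1-j},\qquad t\in I_i,\ 0\le j<m.\tag{6}$$
Taking $j=0$ at a knot yields
$$|y_{i,l}|\le Ca_i\quad\text{if }T_l\cap I_i\ne\emptyset.\tag{7}$$

*Step 2: a weighted energy inequality.* Suppose that only coordinates in a set $S$ have knots in $J=I_{i_0}\cup\dots\cup I_{i_1}$. We claim that
$$|y_{i_1,S}|^2+\sum_{i=i_0}^{i_1}a_i^2\le C\big(|y_{i_0,S}|^2+a_{i_0}^2+a_{i_1}^2\big).\tag{8}$$
We may assume $i_1>i_0$. Put $F=S^c$. For $t>h$ we have $z=-Au$, so
$$A_{SS}^{-1}z_S=-u_S-A_{SS}^{-1}A_{SF}u_F.\tag{9}$$
On $J$, the sequence $u_F$ is a polynomial of degree below $m$. Its maximum on $J$ is at most a constant times its mean absolute value on $I_{i_1}$. To see this, interpolate at $m$ points of $I_{i_1}$ with spacing $\lfloor r_{i_1-1}/m\rfloor$ and average over their shifts. Together with (9), this gives
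$$|z|\le C(|z_S|+a_{i_1}/r_{i_1})\quad\text{on }J.\tag{10}$$
If $S$ is empty, (8) now follows from (5).

Otherwise, take a smooth cutoff $\kappa$ that rises from 0 to 1 over the middle half of $I_{i_0}$ and falls back over the middle half of $I_{i_1}$. Each transition is a rescaling of a fixed function. Put $\phi(t)=(t+m/2)\kappa(t)$. By (9), $\Delta^m(A_{SS}^{-1}z_S)=-\Delta^mu_S$ on $J$. Summation by parts, as in (2), gives
$$\sum_tz_S^TA_{SS}^{-1}\nabla^m(\phi w_S)=0.\tag{11}$$
Because $h\ge4m$, the summand vanishes outside $J$.

Write $|v|_*^2=v^TA_{SS}^{-1}v$. For $r_{i_0}<t\le r_{i_1-1}$, rule (3) gives $\nabla^m(\phi w_S)=(t-m/2)z_S+my_S$. Since $z=\nabla y$, the summand in (11) is then exactly
$$t|z_S|_*^2+\frac m2\nabla|y_S|_*^2 .$$
On $I_i$ with $i\in\{i_0,i_1\}$, (3) and (6) give
$$|\nabla^m(\phi w_S)|\le C(r_i|z|+|y_{i,S}|+a_i).$$
That block therefore contributes at most $Ca_i(a_i+|y_{i,S}|)$ in absolute value.

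Now telescope the middle terms, use $|y_{i_1}-y_{i_1-1}|\le a_{i_1}$, and absorb the product $a_{i_1}|y_{i_1,S}|$ by the arithmetic–geometric mean inequality. We obtain
$$|y_{i_1,S}|^2+\sum_{r_{i_0}<t\le r_{i_1-1}}t|z_S|^2\le C\big(|y_{i_0,S}|^2+a_{i_0}^2+a_{i_1}^2\big).$$
Combining this with (10) and (5) proves (8).

Taking $S=\{1,\dots,p\}$, $i_0=1$ and $i_1\to\infty$ in (8) gives
$$\sum_{i\ge1}a_i^2\le C.\tag{12}$$

*Step 3: from squares to absolute values.* We show that every range of indices satisfies
$$\sum_{i=i_0}^{i_1}a_i\le C\Big(\sum_{i=i_0}^{i_1}a_i^2\Big)^{1/2}.\tag{13}$$
Use induction on the size of the set $S$ of coordinates having a knot in $J$. If $S$ is empty, (10) gives $\zeta_i\le C2^{i-i_1}a_{i_1}$, and (5) proves (13).

Otherwise, cut the range from left to right into *rounds*. A round ends at the first index by which every coordinate of $S$ has had a knot during that round. There are $N\ge1$ rounds and possibly a remainder. Let $E_\nu$ be the sum of $a_i^2$ over round $\nu$. The induction hypothesis applies to the remainder, and to each round with its last index removed. It is therefore enough to show
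$$\sum_{\nu=1}^NE_\nu^{1/2}\le C\Big(\sum_{\nu=1}^NE_\nu\Big)^{1/2}.\tag{14}$$

Within round $\nu$, let $S_i$ be the set of coordinates that have had a knot up to index $i$. These sets increase, so the round consists of at most $p+1$ runs on which $S_i$ is constant. At its first index, (7) gives $|y_{i,S_i}|^2\le CE_\nu$. Inequality (8) carries this bound, with a larger constant, to the end of the run. At the next index, the old coordinates change by at most $a_i$ and the new ones obey (7). After at most $p+1$ repetitions, we have $|y_{i,S}|^2\le CE_\nu$ at the last index of the round.

Apply (8) between the last indices of rounds $\nu\le\nu'$. This gives
$$E_\nu+\dots+E_{\nu'}\le C(E_\nu+E_{\nu'}).$$
Put $G_\nu=E_\nu+\dots+E_{N+1-\nu}$, with empty sums equal to zero. Then $G_\nu\le2C(G_\nu-G_{\nu+1})$, so $G_\nu$ decreases geometrically. For $\nu\le(N+1)/2$, it bounds both $E_\nu$ and $E_{N+1-\nu}$. This proves (14), and hence (13).

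Finally, (12) and (13) give $\sum_{t>h}|z|\le\sum_{i\ge1}a_i\le C$. ∎

**Proof of Theorem 1.**

*Case 1: constant $A$.* We bound $P$ by induction on $p$. Let $\|g\|_\infty\le1$, $u=Pg$ and $z=A(g-u)$. By translation, it suffices to bound $u(0)$.

Let $h\ge4m$ be the smallest integer such that every $T_l$ has at least $m$ points in $[-h,h]$. Define $v=h^{-1}A^{-1}u/|u|$ at the points of this interval where $u\ne0$, and $v=0$ elsewhere. By Lemma 3,
$$[u]_h=\langle u,v\rangle=\langle g,Pv\rangle\le C .$$
Hence $[z]_h\le C$ as well. If $h=4m$, this bounds $u(0)$.

Otherwise some coordinate, say $p$, has fewer than $m$ knots in $(-h,h)$. For an integer $s$, apply Lemma 1(ii) to a sequence whose $m$th backward difference is the indicator of $s$. By (2),
$$|\chi(s)u_p(s)|\le C[u]_h\le C.$$
This bounds $u_p(0)$ and settles $p=1$. For $p>1$, put $S=\{1,\dots,p-1\}$. Then
$$A_{SS}u_S+z_S=(Ag)_S-A_{Sp}u_p,$$
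and the right side is bounded after multiplication by $\chi$. The induction hypothesis and Lemma 2, applied with the matrix $A_{SS}$, bound $u_S(0)$.

*Case 2: continuous $A$.* Let $\|g\|_\infty\le1$, $u=P_Tg$ and $z_k=A_k(g_k-u_k)$. Extend $u$ and $z$ by zero, and add all integers outside $\{1,\dots,K-m\}$ to every $T_l$. Then $u\in V$ and $z\in\nabla^mW$. Orthogonality gives $\sum_k(|u_k|^2+|z_k|^2)\le CK$.

Let $M=\|u\|_\infty=|u_{k_0}|$, and let $\varpi$ be the modulus of continuity of $A$. For $0<\delta<1$ with $h=\lfloor\delta K\rfloor\ge4m$, apply Lemma 2 centered at $k_0$, with the matrix $A_{k_0}$. Case 1 supplies its hypothesis. Since $A_{k_0}u_k+z_k=(A_{k_0}-A_k)u_k+A_kg_k$, we get
$$M\le C\{\varpi(\delta)M+1/\delta\}.$$
Fix $\delta$ so that $C\varpi(\delta)\le1/2$. This bounds $M$ for $K\ge4m/\delta$. For smaller $K$, use $M\le CK^{1/2}$. ∎

**Proof of Corollary 1.** For large $K$, let $T_l$ index the grid points nearest to the knots of $\mathcal V_l$. The $l$th component of $V_T$ is spanned by the polynomials of degree below $m$ and the sequences $\binom{k-j-1}{m-1}I(k>j)$, $j\in T_l$. After rescaling, their step interpolants converge boundedly and almost everywhere to the truncated power basis of $\mathcal V_l$.

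For continuous $g$, the normal equations therefore converge to the nonsingular normal equations of the spline projection. The bound of Theorem 1 passes to the limit. Any bounded measurable $g$ is an $L_2$ limit of continuous functions with the same bound, and the range of the projection is finite dimensional. ∎

Write $Db=(\Delta^mb_{kl})_{k,l}$. The next proof uses the convex hull property of weighted least squares (Ben-Tal and Teboulle, 1990).

**Lemma 4.** *Let $A(\cdot)$ be as in Theorem 1. If $A_k(g_k-u_k)=(D^T\sigma)_k$ and $\sigma_{kl}(Du)_{kl}\ge0$ for all $k,l$, then $\|u\|_\infty\le C\|g\|_\infty$. In particular,*
$$\|\mathcal Sg-\mathcal Sg'\|_\infty\le C\|g-g'\|_\infty.\tag{15}$$

**Proof.** Put $c_{kl}=\sigma_{kl}/(Du)_{kl}$, or $c_{kl}=\infty$ if the denominator vanishes. Then $u$ minimizes
$$\sum_k(v_k-g_k)^TA_k(v_k-g_k)+\sum_{k,l}c_{kl}(Dv)_{kl}^2$$
over $v$, where infinite weights impose constraints. By the Sherman–Morrison formula, varying one weight moves the minimizer along the segment joining its values at weights $0$ and $\infty$. Treating the weights in turn shows that $u$ is a convex combination of the arrays $P_Tg$. Theorem 1 gives the bound.

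Since $D$ is onto, the subgradients of the fusion penalty at $b$ are the arrays $D^T\sigma$ with $\sigma_{kl}\in\partial\psi_{kl}\{(Db)_{kl}\}$. Subtract the optimality conditions for $\mathcal Sg$ and $\mathcal Sg'$. Monotonicity of each $\partial\psi_{kl}$ gives the sign condition, and the first assertion with $A=I$ proves (15). ∎

**Proof of Theorem 2.** The functions $Z_j\{I(Y\le Z^T\vartheta)-\tau\}$ and $I(Y=Z^T\vartheta)$ form bounded classes of VC type, and the latter have mean zero. The expected largest deviation of their sample means is at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By the bounded differences inequality, this deviation is at most $C\varepsilon$ with probability at least $1-e^{-\eta}$. We work on this event, which involves neither $K$ nor the penalties.

A subgradient $\gamma$ of $L_k$ at $\vartheta$ differs from $n^{-1}\sum_iZ_i\{I(Y_i\le Z_i^T\vartheta)-\tau_k\}$ by at most a constant times the proportion of zero residuals. By (A1) and (A2),
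$$|\gamma-\Omega_k(\vartheta-\theta_k)|\le C(\varepsilon+|\vartheta-\theta_k|^2),\qquad |\gamma|\le C(\varepsilon+|\vartheta-\theta_k|).\tag{16}$$

(i) For $s\in[0,1]$, replace $L_k$ in (1) by
$$sL_k(\vartheta_k)+\tfrac12(1-s)(\vartheta_k-\theta_k)^T\Omega_k(\vartheta_k-\theta_k).$$
Let $\vartheta$ be a minimizer, with slopes $b$, and put $M=\|\vartheta-\theta\|_\infty$. Insert (16) into the optimality conditions and eliminate the intercepts. This gives
$$A_k(b_k-\beta_k)+e_k+(D^T\sigma)_k=0,\qquad \|e\|_\infty\le C(\varepsilon+\omega+sM^2),\tag{17}$$
with $\sigma_{kl}\in\partial\psi_{kl}\{(Db)_{kl}\}$. The intercept equations give $M\le C(\|b-\beta\|_\infty+\varepsilon+sM^2)$.

Write $d=\beta-\mathcal S\beta=D^T\sigma^\circ$, where $\sigma^\circ$ is the corresponding subgradient at $\mathcal S\beta$. Lemma 4 applies with
$$u=b-\mathcal S\beta,\qquad g_k=d_k-A_k^{-1}(e_k+d_k),$$
and multiplier $\sigma-\sigma^\circ$. Therefore, with $\xi=B+\omega+\varepsilon$,
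$$M\le C_1(\xi+sM^2).$$
If $\xi\le1/(8C_1^2)$, then either $M\le2C_1\xi\le1/(4C_1)$ or $M>1/(2C_1)$.

The first alternative holds at $s=0$. For $s<1$, strong convexity makes the minimizer unique and continuous in $s$, so that alternative persists. By lower semicontinuity, a limit point as $s\uparrow1$ minimizes (1), and it obeys the same bound. The minimizers of (1) form a convex, hence connected, set. All of them thus satisfy the first alternative.

(ii) By optimality and (16), the fusion penalty has a subgradient $\gamma$ at $\hat\beta$ with
$$\|\gamma\|_\infty\le C(\|\hat\theta-\theta\|_\infty+\omega+\varepsilon).$$
This means that $\hat\beta=\mathcal S(\hat\beta+\gamma)$. By (15),
$$B\le\|\hat\beta-\beta\|_\infty+C\|\hat\beta+\gamma-\beta\|_\infty,$$
which proves the claim. ∎

**Proof of Corollary 2.** (i) Take $R=0$. Let $\psi_{kl}$ vanish for $k\in T_l$ and impose a zero difference otherwise. Then $\mathcal S$ fixes $V_T$, so (15) gives $B\le C\delta_T$. Theorem 2 proves the first bound. At $s=1$, (17) says that $\hat\beta_T=P_T(\beta-A^{-1}e)$. Theorem 1 then proves the second.

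(ii) Theorem 2 without penalties gives $\|\tilde\beta-\beta\|_\infty\le C\varepsilon$. By (15),
$$B\le C\varepsilon+\|\mathcal S\tilde\beta-\tilde\beta\|_\infty.$$
Fix a predictor. Let $x$ and $b$ be its coordinates in $\tilde\beta$ and $\mathcal S\tilde\beta$, and put $v=b-x$ and $\sigma_k=\sum_{j\le k}v_j$. The optimality conditions give
$$\sigma_0=\sigma_K=0,\qquad \sigma_k\Delta b_k\ge0,\qquad |\sigma_k\Delta x_k|\le\lambda.$$
Hence $\sigma_k\Delta v_k\ge-\lambda$.

Suppose that $v_k=M>0$. Either $\sigma_k\ge M/2$ or $\sigma_{k-1}\le-M/2$, and by reversing the order we may assume the former. Since $\sigma_K=0$, there is a first $N\ge1$ with $v_{k+N}<M/2$. For $0\le j<N$, we have $\sigma_{k+j}\ge(j+1)M/2$. It follows that
$$\frac M2<-\sum_{j=0}^{N-1}\Delta v_{k+j}\le\frac{2\lambda}{M}(1+\log K).$$
Negative values of $v_k$ are treated by a change of sign. Thus $B\le C\{\varepsilon+(\lambda\log K)^{1/2}\}$. Apply Theorem 2 with $\omega=p^{1/2}\lambda\max_{k,l}\tilde w_{kl}$. ∎
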